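# A shrinking projection method for mixed equilibrium problems and quasi-ϕ-asymptotically nonexpansive multivalued mappings, with optimal deterministic complexity for finite families in $L^q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shrinking projection method for a monotone mixed equilibrium problem and a countable family of closed quasi-ϕ-asymptotically nonexpansive multivalued mappings. It uses the asymptotic constants of the mappings and a bound on the ϕ-distance to some common solution. It converges strongly in reflexive, strictly convex, Fréchet smooth spaces with the Kadec-Klee property, and has an explicit residual rate in uniformly convex spaces. For $m$ mappings in $L^q(0,1)$, $1<q<\infty$, its number of evaluations is optimal among all deterministic methods, up to constant factors in the cost and the accuracy. Let $s=\max\{2,q\}$, and let $K_i$ be the exponent from which the asymptotic constants of the $i$th mapping are within order $\varepsilon^s$ of $1$. Then residual $\varepsilon$ costs of the order of $\varepsilon^{-s}\sum_iK_i$ evaluations for closed mappings, the residual being measured on the graph. It costs $\varepsilon^{-s}(m+\max_iK_i)$ for Lipschitz mappings with a fixed, sufficiently large constant.

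**Keywords:** mixed equilibrium problems; shrinking projection method; multivalued mappings; rate of convergence; lower complexity bounds

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$, with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Given $f:C\times C\to\mathbb R$ and $\psi:C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with
$$f(x,y)+\psi(y)-\psi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $MEP(f,\psi,C)$. The case $\psi=0$ is the equilibrium problem of Blum and Oettli [2].

Let $CB(C)$ consist of the nonempty closed bounded subsets of $C$. For finitely or countably many mappings $S_i:C\to CB(C)$, put $F(S_i)=\{x:x\in S_ix\}$ and $\Omega=MEP(f,\psi,C)\cap\bigcap_iF(S_i)$. Quasi-ϕ-asymptotically nonexpansive mappings satisfy
$$\phi(p,z)\le l_{i,k}\,\phi(p,x),\quad\forall p\in\Omega,\ x\in C,\ z\in S_i^kx,\ k\ge1,\tag{1.2}$$
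where $1\le l_{i,k}\to1$ as $k\to\infty$. Passing to suprema of tails, we always take $l_{i,k}$ nonincreasing in $k$, and we set
$$K_i(\delta)=\min\{k\ge1:l_{i,k}\le1+\delta\},\quad\delta>0.$$

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, and Takahashi and Zembayashi [4] applied it to equilibrium problems in Banach spaces. In 2013, Wangkeeree and Preechasilp [1] considered the scheme
$$\begin{cases}w_n=J^{-1}\big(\alpha_{n,0}Jx_0+\sum_{i\ge1}\alpha_{n,i}Jz_{n,i}\big),\quad z_{n,i}\in S_i^nx_n,\\ C_{n+1}=\{v\in C_n:\phi(v,T_{r_n}w_n)\le\alpha_{n,0}\phi(v,x_0)+(1-\alpha_{n,0})\phi(v,x_n)+\zeta_n\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{1.3}$$
Here $T_r$ is the resolvent of (1.1), $\Pi$ is the generalized projection, and $\zeta_n\to0$ is determined by the asymptotic constants. Their Theorem 4.3 asserts that $x_n\to\Pi_\Omega x_0$. It assumes that $E$ is uniformly smooth and strictly convex with the Kadec-Klee property, that $C$ is bounded, and that the $S_i$ are closed, uniformly Lipschitz and have the same asymptotic constants. Each step evaluates infinitely many mappings, and no rate is given.

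Related theorems cover total asymptotic nonexpansiveness [6], families without common constants [7], Bregman distances [8, 9] and, recently, several countable families of constraints [10]. These results are qualitative. Kohlenbach and Lambov [11] and Kohlenbach and Leuştean [12] obtained explicit bounds for the Krasnoselski-Mann iteration of one mapping whose asymptotic errors are summable. For an asymptotically nonexpansive mapping in a Hilbert space, [12] gives an $\varepsilon$-fixed point within $O(\varepsilon^{-2})$ steps, which amounts to $O(\varepsilon^{-4})$ evaluations. The optimal complexity is known for nonexpansive and contractive mappings in Hilbert spaces [13]. We know of no earlier lower bound that involves the asymptotic constants.

This leads to the question of what it costs to solve the problem of [1]. Theorem 4.1 gives a strongly convergent method with finitely many evaluations per step and with explicit estimates. It needs neither a bounded $C$, nor common constants, nor Lipschitz continuity. Corollary 4.3 shows that, for $m$ mappings in $L^q$, no deterministic method does better in the worst case, up to constants in cost and accuracy:

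| Class of mappings satisfying (1.2) | Evaluations for residual $\varepsilon$, with $\delta\asymp\varepsilon^{\max\{2,q\}}$ |
|---|---|
| closed, or single-valued and continuous (residual (2.4)) | $\delta^{-1}\sum_{i\le m}K_i(\delta)$ |
| $L$-Lipschitz, with $L\ge L_0(q)$ fixed (residual $d(x,S_ix)$) | $\delta^{-1}\big(m+\max_{i\le m}K_i(\delta)\big)$ |

The lower bound $\delta^{-1}\max_iK_i(\delta)$ holds already for uniformly Lipschitz mappings of a bounded set, the class considered in [1]. Only evaluations of the $S_i$ are counted, not the work of computing projections.

Several tools are borrowed. We identify the limit of shrinking projections as in Kimura and Takahashi [14]; see also [15] for the role of closedness. The lower bounds use the resisting oracles of Nemirovsky and Yudin [16], a weighted shift as in lower bounds for contractions (cf. [13]), and an adaptive assignment of coordinates to indices in the spirit of Woodworth and Srebro [17]. We also use the Lipschitz retraction of Benyamini and Sternfeld [18] and the known fact that its negative has no approximate fixed points.

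Section 2 collects the lemmas. Section 3 proves the lower bounds, and Section 4 the convergence theorem and its optimality. Section 5 treats systems of mixed equilibrium problems, and Section 6 concludes.

## 2 Preliminaries

From now on, $E$ is reflexive and strictly convex, has a Fréchet differentiable norm, and has the Kadec-Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. This includes the spaces of [1]. The mapping $J$ is then norm continuous and strictly monotone. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. Moreover,
$$\phi(v,x)=\phi(v,u)+\phi(u,x)+2\langle v-u,Ju-Jx\rangle.\tag{2.1}$$
If $u\ne x$ lies on the segment $[p,x]$, then $p-u$ is a nonnegative multiple of $u-x$. Hence (2.1) gives
$$\phi(p,u)+\phi(u,x)\le\phi(p,x),\quad\forall u\in[p,x].\tag{2.2}$$

**Lemma 2.1** [19] *If $B\subset E$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Bx$ on $B$, and $\phi(v,\Pi_Bx)+\phi(\Pi_Bx,x)\le\phi(v,x)$ for all $v\in B$.*

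**Lemma 2.2** *If $x_n\to x$ and $\phi(x_n,y_n)\to0$, then $y_n\to x$.*

*Proof* We have $\|y_n\|\to\|x\|$, so we may assume $x\ne0$. Also $\langle x,Jy_n\rangle\to\|x\|^2$, and Šmulian's criterion for Fréchet differentiability gives $Jy_n\to Jx$ in norm. Thus $\langle y_n,Jx\rangle\to\|x\|^2$. By strict convexity, $x$ is the only weak cluster point of $\{y_n\}$. The Kadec-Klee property finishes the proof. □

For a given $R_0>0$, put
$$\omega(t)=\sup\{\|x-y\|:\|x\|\le R_0,\ \phi(x,y)\le t\}.\tag{2.3}$$
In a Hilbert space, $\omega(t)=\sqrt t$. Let $\delta_E$ denote the modulus of convexity of $E$.

**Lemma 2.3** (cf. [19]) *If $E$ is uniformly convex, then $\omega(t)\to0$ as $t\to0$. If $\delta_E(\theta)\ge c\theta^s$ with $c>0$ and $s\ge2$, then $\omega(t)\le t^{1/2}+(R_0^{s-2}t/(4c))^{1/s}$.*

*Proof* If $x$ or $y$ is zero, then $\|x-y\|^2=\phi(x,y)$. Otherwise let $x',y'$ be their normalizations, $\theta=\|x'-y'\|$ and $\mu=\min\{\|x\|,\|y\|\}\le R_0$. Since $1-\langle x',Jy'\rangle\ge2-\|x'+y'\|\ge2\delta_E(\theta)$, we have
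$$\phi(x,y)\ge(\|x\|-\|y\|)^2+4\mu^2\delta_E(\theta),\qquad\|x-y\|\le\big|\|x\|-\|y\|\big|+\mu\theta .$$
If $\mu\theta\ge\gamma>0$, then $\phi(x,y)\ge\gamma^2\delta_E(\gamma/R_0)$, which proves the first claim. The second follows from $\mu^2\theta^s\ge R_0^{2-s}(\mu\theta)^s$. □

For $L^q$, the second hypothesis holds with $s=\max\{2,q\}$ [20].

A mapping $S_i:C\to CB(C)$ is *closed* if its graph is closed, and *$L_i$-Lipschitz* if it is so for the Hausdorff metric. A single-valued mapping is *uniformly $L$-Lipschitz* if all its powers are $L$-Lipschitz. We use the residual
$$\rho_i(x)=\inf\{\max(\|x-y\|,\|x-z\|):y\in C,\ z\in S_iy\},\tag{2.4}$$
the distance from $(x,x)$ to the graph of $S_i$. It is $1$-Lipschitz, and for closed $S_i$ it vanishes exactly on $F(S_i)$. If $S_i$ is $L_i$-Lipschitz, then $d(x,S_ix)\le\|x-z\|+L_i\|x-y\|$ for $z\in S_iy$, so that
$$\rho_i(x)\le d(x,S_ix)\le(1+L_i)\rho_i(x).\tag{2.5}$$

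We assume that $\psi$ is convex and lower semicontinuous, and that for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Then $g(x,y)=f(x,y)+\psi(y)-\psi(x)$ also satisfies (A1)-(A4).

**Lemma 2.4** *For $r>0$ and $x\in E$, there is a unique $u=T_rx\in C$ such that*
$$g(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C.\tag{2.6}$$
*Moreover:*

(i) *$\phi(p,T_rx)+\phi(T_rx,x)\le\phi(p,x)$ for $p\in MEP(f,\psi,C)$;*

(ii) *if $u\in C$, $v^*\in E^*$ and $g(y,u)\le\langle y-u,v^*\rangle$ for all $y\in C$, then $g(u,y)+\langle y-u,v^*\rangle\ge0$ for all $y\in C$.*

*Proof* Existence under (A1)-(A4), in smooth, strictly convex and reflexive spaces, is in [2, 5]. For two solutions $u,u'$, adding their inequalities gives $\langle u-u',Ju-Ju'\rangle\le0$, so $u=u'$.

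For (i), take $y=p$ in (2.6), and use $g(u,p)\le-g(p,u)\le0$ and (2.1). For (ii), put $y_t=ty+(1-t)u$. Then
$$0=g(y_t,y_t)\le tg(y_t,y)+(1-t)t\langle y-u,v^*\rangle.$$
Divide by $t$ and use (A3). □

**Remark 2.5** Two points are relevant to the comparison with [1, Theorem 4.3].

(a) That theorem is stated for bifunctions with $f(x,y)+f(y,x)\le\xi(y-x)$. Its proof uses [1, Lemma 3.5], which requires $\xi(y-x)+\xi(x-y)\le0$, and the two inequalities together imply (A2). Some such restriction is necessary. On $[-1,1]$, the bifunction $f(x,y)=x(x-y)$ satisfies the first inequality with $\xi(t)=t^2$, and its solution set $\{-1,0,1\}$ has no well-defined projection.

(b) The conditions on the weights in [1] allow (1.3) to ignore a mapping. Take $C=[0,1]$, $f=\psi=0$, $S_2x=\{0\}$, $S_ix=\{x\}$ for $i\ne2$, $x_0=1$ and $\alpha_{n,1}=1$. Then $x_n=1$ for all $n$, whereas $\Omega=\{0\}$. Our scheme uses no weights.

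## 3 Lower bounds for finite families

In this section, $E=L^q(0,1)$ with $1<q<\infty$, $s=\max\{2,q\}$ and $f=\psi=0$. Fix $m$, nonincreasing sequences $l_{i,k}\to1$ for $i\le m$, and $\delta\in(0,1]$.

**Definition 3.1** Given $C$ and $x_0\in C$, a family $S_1,\dots,S_m$ is *admissible* if its members are closed, (1.2) holds, and $\phi(p,x_0)\le3$ for some $p\in\Omega$. A *method with $N$ evaluations* is a deterministic rule that knows $C$, $x_0$ and the $l_{i,k}$, asks for at most $N$ values $S_ix$ with $x\in C$, and returns $\hat x\in C$. Each query, and the output, may depend arbitrarily on earlier answers. We may assume that no query is repeated.

The space $X=\ell_2\oplus_s\ell_s$ embeds isometrically in $E$. For $q\le2$, it is a Hilbert space, and one uses independent Gaussian variables. For $q>2$, use these on $(0,\frac12)$ and disjointly supported functions on $(\frac12,1)$. Since $\langle x,Jy\rangle$ is a directional derivative of $\frac12\|\cdot\|^2$, the embedding preserves $\phi$. We may therefore work in $X$.

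Index the coordinates of $\ell_s$ by $j\ge0$. Fix a unit vector $e_0\in\ell_2$, and put $x_0=(e_0,0)$ and
$$B=\{(e_0+y,w):y\perp e_0,\ \|y\|\le1,\ \|w\|\le1\},\qquad D=\{(e_0,w):w(j)\ge0\ \text{for } j\ge1\}.$$
For $x=(e_0,w)\in D$, write $x(j)=w(j)$. If $p\in B\cup D$ and $\|p\|\le2$, then $\phi(p,x_0)=\|p\|^2-1\le3$.

**Lemma 3.2** *Let $\|p\|\le2$, and put $\tau(x)=\|x\|^s$ and $\pi(x)=\|x\|^{s-2}\langle p,Jx\rangle$. If $\tau\ge1$ and $\pi\ge0$ at both $x$ and $x'$, then*
$$\phi(p,x')-\phi(p,x)=c_1\big(\tau(x')-\tau(x)\big)-c_2\big(\pi(x')-\pi(x)\big)$$
*for some $c_1,c_2$ with $0<c_2\le2$ and $0\le c_1\le2c_2$.*

*Proof* We have $\phi(p,x)=\|p\|^2+G(\tau(x),\pi(x))$, where $G(\tau,\pi)=\tau^{2/s}-2\pi\tau^{2/s-1}$. Both pairs $(\tau,\pi)$ lie in the convex region $\tau\ge1$, $0\le\pi\le2\tau$. There $-G_\pi=2\tau^{2/s-1}\in(0,2]$ and
$$G_\tau=-G_\pi\Big(\frac1s+\Big(1-\frac2s\Big)\frac\pi\tau\Big)\in[0,-2G_\pi].$$
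Apply the mean value theorem. □

If $p,x\in D$ and $p(0)=0$, then $\pi(x)=1+\sum_{j\ge1}p(j)x(j)^{s-1}\ge 0$. Raising a coordinate $j\ge1$ from $t$ to $t'$ increases $\pi$ and $\tau$ by amounts that satisfy
$$\Delta\pi-2\Delta\tau\ge\big(p(j)-4t'\big)\big(t'^{\,s-1}-t^{s-1}\big),\tag{3.1}$$
because $t'^{\,s}-t^s\le\frac s{s-1}t'(t'^{\,s-1}-t^{s-1})$.

By [18], the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its unit ball. Composing with the radial retraction, we obtain a $\Lambda$-Lipschitz mapping $Q$ of $\ell_s$ onto its unit sphere, with $Qv=v/\|v\|$ for $\|v\|\ge1$. Here $\Lambda\ge1$ depends only on $s$. Since $Q(-Qv)=-Qv$,
$$2=\|Qv-Q(-Qv)\|\le\Lambda\|v+Qv\|.\tag{3.2}$$
Put $L_0=\max\{9,2\Lambda+2\}$.

**Proposition 3.3** *Let $C=B$. For every method with $N\le\delta^{-1}\max_iK_i(\delta)$ evaluations, there is an admissible family of single-valued, uniformly $L_0$-Lipschitz mappings such that $\max_i\|\hat x-S_i\hat x\|\ge\delta^{1/s}/(3\Lambda)$.*

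*Proof* Choose an index $i$ for which $K=K_i(\delta)$ is largest. We construct $S=S_i$ and let the other mappings be the identity. Write $(y,w)$ for the point $(e_0+y,w)$ of $B$.

Step 1. *The mapping.* Put $\kappa=(1+\delta)^{-1/(2K)}$, $h=\sqrt{1-\kappa^2}$ and $\sigma=\delta^{1/s}/2$. Let $e_1,e_2,\dots$ be an orthonormal sequence in $e_0^\perp$, to be chosen in Step 3. Let $U$ be the isometry of $e_0^\perp$ that sends each $e_j$ to $e_{j+1}$ and fixes the vectors orthogonal to all $e_j$. The mapping $Ay=he_1+\kappa Uy$ preserves the unit ball, multiplies distances by $\kappa$, and fixes the unit vector $b=h\sum_{j\ge1}\kappa^{j-1}e_j$.

Put $M(a,w)=aQ(w/a)$ for $a>0$, and $M(0,w)=0$. Then $\|M(a,w)\|=a$, and $M$ is $\Lambda$-Lipschitz in $w$. It is $(1+\Lambda)$-Lipschitz in $a$. Indeed, let $0<a<a'$. If $\|w\|\ge a'$, then $\|M(a',w)-M(a,w)\|=a'-a$. Otherwise this norm is at most
$$a'-a+a\Lambda\|w\|(1/a-1/a')\le(1+\Lambda)(a'-a).$$
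Define
$$S(y,w)=\big(Ay,\,-M(\sigma\|Ay-b\|,w)\big).$$
Since $\sigma\le\frac12$, $S$ maps $B$ into $B$. Its only fixed point is $p=(b,0)$, whose norm in $X$ is $\sqrt2$.

Step 2. *The powers of $S$.* Let $w_1$ be the second component of $S(y,w)$. As $Q$ is radial outside the unit ball, induction gives
$$S^k(y,w)=\big(A^ky,(-\kappa)^{k-1}w_1\big).$$
Hence each $S^k$ has Lipschitz constant at most $1+\Lambda+(1+\Lambda)\sigma\le L_0$.

On $B$, the function $\pi(y,w)=\|e_0+y\|^{s-2}(1+\langle b,y\rangle)$ is nonnegative and independent of $w$. Comparing $(y,w)$ with $(y,0)$ in Lemma 3.2, we get
$$\|y-b\|^2\le\phi(p,(y,w))\le\|y-b\|^2+4\|w\|^s .$$
For $x=(y,w)$ and $d_k=\kappa^k\|y-b\|\le2$, it follows that
$$\phi(p,S^kx)\le d_k^2+4\sigma^sd_k^s\le(1+\delta)d_k^2\le(1+\delta)\kappa^{2k}\phi(p,x).$$
The factor $(1+\delta)\kappa^{2k}$ is at most $1$ if $k\ge K$, and at most $1+\delta<l_{i,k}$ if $k<K$. So the family is admissible.

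Step 3. *The choice of the $e_j$.* We may assume that exactly $N$ queries are made. Let $y_t$ be the first component of the $t$th query, and $y_{N+1}$ that of the output. After the $t$th query, choose $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and $y_1,\dots,y_t$. At the end, choose all $e_j$ with $j>N$ orthogonal to $y_1,\dots,y_{N+1}$.

Then $y_t\perp e_j$ for $j\ge t$. Thus $Ay_t$ and $\|y_t-b\|^2=\|y_t\|^2+1-2\langle y_t,b\rangle$ depend only on $e_1,\dots,e_t$. Each query can therefore be answered when it is made, consistently with the final mapping.

Finally, $\|y_{N+1}-b\|^2\ge h^2\sum_{j>N}\kappa^{2(j-1)}=\kappa^{2N}$. By (3.2) and $N+1\le2K/\delta$,
$$\|\hat x-S\hat x\|\ge\frac{2\sigma\kappa^{N+1}}\Lambda\ge\frac{\delta^{1/s}}{\Lambda(1+\delta)^{1/\delta}}\ge\frac{\delta^{1/s}}{3\Lambda}.\qquad\square$$

In this proof $\|\hat x-p\|\ge\kappa^N\ge\frac13$, and $\delta$ may be arbitrarily small. Hence no uniform rate is possible for the distance to the solution, which is why we estimate residuals.

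**Proposition 3.4** *Let $C=D$. For every method with $N<m\lfloor1/\delta\rfloor$ evaluations, there is an admissible family of single-valued $9$-Lipschitz mappings such that $\max_i\|\hat x-S_i\hat x\|\ge\delta^{1/s}/12$.*

*Proof* Put $\nu=\lfloor1/\delta\rfloor$, $\sigma=\delta^{1/s}/12$ and $\theta(a)=3\min\{\sigma,(a-\sigma)_+\}$. Let distinct coordinates $j_1,\dots,j_\nu\ge1$ and indices $i_1,\dots,i_\nu\le m$ be given. Let $p\in D$ equal $12\sigma$ at each $j_t$ and $0$ elsewhere, so that $\|p\|^s\le2$.

With the convention $x(j_0)=2\sigma$, obtain $V_ix$ from $x$ by replacing $x(j_t)$ with $\max\{x(j_t),\theta(x(j_{t-1}))\}$, simultaneously for all $t$ with $i_t=i$. Set
$$S_ix=V_ix+\theta(x(j_\nu))\,\frac{p-V_ix}{1+\|p-V_ix\|}\in[p,V_ix].$$
The mapping $V_i$ is $4$-Lipschitz, $\theta$ is $3$-Lipschitz and at most $\frac14$, and $v\mapsto v/(1+\|v\|)$ is $2$-Lipschitz. Hence $S_i$ is $9$-Lipschitz. Clearly $S_ip=p$. Since coordinates are raised to at most $3\sigma$, (2.2), (3.1) and Lemma 3.2 give
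$$\phi(p,S_ix)+\phi(S_ix,V_ix)\le\phi(p,V_ix)\le\phi(p,x).\tag{3.3}$$

Suppose that $x(j_\nu)\le2\sigma$, and take the first $t\ge1$ with $x(j_t)\le2\sigma$. Then $(S_{i_t}x)(j_t)\ge3\sigma$, so
$$\max_i\|x-S_ix\|\ge\sigma.\tag{3.4}$$
If instead $x(j_\nu)>2\sigma$ and $S_ix=x$, then (3.3) gives $S_ix=V_ix$, whence $V_ix=p$ and $x=p$. Thus $\Omega=\{p\}$, and the family is admissible by (3.3).

We choose the $i_t,j_t$ in consecutive phases. Phase $t$ ends as soon as all $m$ mappings have been queried in it. Then $i_t$ is the index in its last query, and $j_t$ is a new coordinate at which all points queried so far are smaller than $\sigma$.

A point $x$ queried in phase $t$ has $\theta(x(j_k))=0$ for all $k\ge t$. Its answer therefore depends only on the earlier phases, except for the last query of the phase, when $i_t,j_t$ are available. So all answers are consistent.

As $N<m\nu$, the method stops during some phase $t\le\nu$. Choose $i_t$ among the indices not queried in that phase, and choose the later indices arbitrarily. Choose new coordinates $j_t,\dots,j_\nu$ at which all queried points and $\hat x$ are smaller than $\sigma$. Then (3.4) applies to $\hat x$. □

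**Proposition 3.5** *Let $C=D$. For every method with $N\le\delta^{-1}\sum_iK_i(\delta)$ evaluations, there is an admissible family of single-valued continuous mappings such that $\max_i\rho_i(\hat x)\ge\delta^{1/s}/144$.*

*Proof* Put $K_i=K_i(\delta)$, $\sigma=\delta^{1/s}/36$ and $\gamma=\sigma/4$. Choose $\eta>0$ with $N(5\eta)^s\le\frac12$.

Step 1. *The answers.* Each answer will differ from all points that have occurred before. The queries to $S_i$ and their answers therefore form disjoint *chains* $z_0,z_1,\dots$, where $z_k$ is the answer to $z_{k-1}$ and $z_0$ is not an answer of $S_i$. As the method runs, we designate distinct coordinates $j\ge1$ as *tags* or *cuts*. We also keep a list of indices, initially empty.

The answer $z_k$ is obtained from $z_{k-1}$ by three operations.

1. Designate a new tag at which all points so far are smaller than $\eta$, and raise this coordinate to $\eta$. This makes the answer new.
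2. If $k=K_i$, do the following.
   - If $z_0(j)\le2\sigma$ for an existing cut $j$, raise one such coordinate to $4\sigma$.
   - Otherwise add $i$ to the list. If the list still misses an index, declare the chain *resting*. If it contains all $m$ indices, designate a new cut at which all points so far are smaller than $\sigma$, raise this coordinate to $4\sigma$, and empty the list.
3. If the chain has been declared resting, put $z_k(0)=0$. Otherwise choose $z_k(0)\in\{-\sigma,\sigma\}$ with $|z_k(0)-z_{k-1}(0)|\ge\sigma$.

Each new cut requires, for every $i$, a chain of $S_i$ that has reached length $K_i$ since the list was last emptied. Different cuts use different chains. Hence there are at most $N/\sum_iK_i\le1/\delta$ cuts.

Step 2. *The fixed point.* After the method stops, let $Z$ be the finite set of queried points and answers. Let $p'\in D$ equal $18\sigma$ at the cuts, $5\eta$ at the tags and $0$ elsewhere. Then $\|p'\|^s\le1+2^{-s}+\frac12\le2$. Obtain $p$ from $p'$ by setting one further coordinate $j_*\ge1$ equal to $1$. Then $\|p\|\le2$, and for $z\in Z$,
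$$\phi(p,z)\ge\phi(p,z)-\phi(p',z)=\|p\|^2-\|p'\|^2-2(Jz)(j_*)\ge\frac2{3s}-2(Jz)(j_*).$$
For all large $j_*$ we thus have $\hat x(j_*)<\gamma$ and
$$\delta\,\phi(p,z)\ge\frac\delta{2s}\ge4\sigma^s,\quad\forall z\in Z.\tag{3.5}$$
A line contains at most two of the candidates for $p$. So we may also require that $p$ lie on no line through two distinct points of $Z$.

Step 3. *In every chain of $S_i$,*
$$\phi(p,z_k)<l_{i,k-j}\,\phi(p,z_j),\quad j<k.\tag{3.6}$$
By (3.1), raising a tag makes a strictly positive contribution to $\Delta\pi-2\Delta\tau$. Raising a cut contributes at least $2\sigma((4\sigma)^{s-1}-(2\sigma)^{s-1})\ge2\sigma^s$. Between $z_j$ and $z_k$, coordinate $0$ increases $\tau$ by at most $\sigma^s$. Lemma 3.2 therefore gives
$$\phi(p,z_k)-\phi(p,z_j)<4\sigma^s.$$
It also shows that this difference is negative if $|z_k(0)|\le|z_j(0)|$, or if a cut was raised between $z_j$ and $z_k$.

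If $k-j<K_i$, then $l_{i,k-j}>1+\delta$, and (3.6) follows from (3.5). Let $k-j\ge K_i$. If the chain is resting, then $z_k(0)=0$. If it is not resting and $j\ge1$, then $|z_k(0)|=|z_j(0)|$. If it is not resting and $j=0$, a cut was raised at step $K_i$. In each case the difference is negative, and (3.6) holds.

Step 4. *The mappings.* For a query $z$ to $S_i$, write $z^+$ for its answer. By the choice of $p$, the segment $[p,z^+]$ contains no point of $Z$ other than $z^+$. Choose $\beta\in(0,\gamma]$ so small that, for each $i$:

- the closed balls of radius $\beta$ about the queries to $S_i$ are disjoint and miss $p$;
- a segment $[p,z^+]$ meets such a ball only if its center is $z^+$;
- (3.6) remains true when $z_j$ is replaced by any point of its ball.

For $y\in D$ in the ball about a query $z$ to $S_i$, define
$$S_iy=p+\lambda(z^+-p),\qquad\lambda=1-\|y-z\|/\beta .$$
Elsewhere put $S_iy=p$. This mapping is continuous and agrees with all answers. Since $[p,z^+]$ misses the ball about $z$, its only fixed point is $p$.

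If $y$ lies in the ball about $z_j$, induction shows that $S_i^ky$ either equals $p$ or lies in $[p,z_{j+k}]$. By (2.2) and the choice of $\beta$, we get $\phi(p,S_i^ky)\le l_{i,k}\phi(p,y)$. For all other $y$ this is trivial. So the family is admissible.

Step 5. *The residual.* Suppose that $\rho_i(\hat x)<\gamma$ for every $i$. Fix $i$, and take $y$ with $\|y-\hat x\|<\gamma$ and $\|S_iy-\hat x\|<\gamma$. Then $(S_iy)(j_*)<2\gamma<1$. Hence $y$ lies in the ball about some query $z$ to $S_i$, and $1-\lambda<2\gamma$. It follows that $\|z-\hat x\|<2\gamma$ and
$$|z^+(0)-z(0)|\le(1-\lambda)\sigma+\|S_iy-\hat x\|+\|\hat x-z\|<4\gamma=\sigma .$$
By operation 3, $z$ belongs to a resting chain of $S_i$.

Say that a resting chain has *level* $t$ if exactly $t$ cuts existed when it was declared resting. All its points exceed $2\sigma$ at these $t$ cuts and are smaller than $\sigma$ at the next cut, if there is one. Points of resting chains of different levels are therefore more than $\sigma$ apart.

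The $m$ points $z$ found above are less than $\sigma$ apart, so their chains have the same level. But at each level at most $m-1$ indices have a resting chain, by operation 2. This contradiction proves the proposition. □

## 4 Strong convergence theorems

Let $\{m_n\}$ be a nondecreasing sequence of positive integers. Take $m_n=m$ for a family of $m$ mappings, and let $m_n\to\infty$ for an infinite family. At step $n$, the active index set $I_n$ is chosen by one of two rules.

- **(P)** $I_n=\{1,\dots,m_n\}$.
- **(G)** If each $S_i$ is $L_i$-Lipschitz with $L_i$ known, $I_n=\{i_n\}$, where $i_n$ maximizes $d(x_n,S_ix_n)/(1+L_i)$ over $i\le m_n$.

Rule (G) is a form of the classical most violated constraint control.

**Theorem 4.1** *Let $E$ be a reflexive, strictly convex Banach space with a Fréchet differentiable norm and the Kadec-Klee property, and let $C\subset E$ be nonempty, closed and convex. Let $f$ satisfy (A1)-(A4), and let $\psi$ be convex and lower semicontinuous. Let $S_i:C\to CB(C)$ be finitely or countably many closed mappings satisfying (1.2). Let $x_0\in C$ and $R>0$, and suppose that $\phi(p,x_0)\le R$ for some $p\in\Omega$. With $\inf_nr_n>0$ and with rule (P) or (G), define*
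$$\begin{cases}x_1=x_0,\quad C_1=C,\\ u_n=T_{r_n}x_n,\\ y_{n,i}\in S_i^{K_i(1/n)}x_n,\quad z_{n,i}\in S_iy_{n,i},\quad i\in I_n,\\ C_{n+1}=\big\{v\in C_n:\ \phi(v,u_n)+\phi(u_n,x_n)\le\phi(v,x_n),\\ \qquad\qquad\max\{\phi(v,y_{n,i}),\phi(v,z_{n,i})\}\le\phi(v,x_n)+R/n,\ \forall i\in I_n\big\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0,\quad n\ge1.\end{cases}\tag{4.1}$$

(a) *The sequence $\{x_n\}$ converges strongly to $\Pi_\Omega x_0$, the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$.*

(b) *For $N\ge1$, let $\hat x_N=x_n$, where $n$ minimizes $\phi(x_{n+1},x_n)$ over $N\le n<2N$. Put $\eta_N=2\omega(2R/N)$, with $R_0=\|x_0\|+\sqrt R$ in (2.3). Then $\hat x_N\to\Pi_\Omega x_0$, $\|\hat x_N-T_{r_n}\hat x_N\|\le\eta_N$, and for all $i\le m_N$,*
$$\rho_i(\hat x_N)\le\eta_N\ \text{ under (P)},\qquad d(\hat x_N,S_i\hat x_N)\le(1+L_i)\eta_N\ \text{ under (G)}.$$

(c) *Computing $\hat x_N$ takes fewer than $2N$ resolvents and $2N$ projections. The number of evaluations of the $S_i$ is at most*
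$$4N\sum_{i\le m_{2N}}K_i\big(\tfrac1{2N}\big)\ \text{ under (P)},\qquad2N\Big(m_{2N}+\max_{i\le m_{2N}}K_i\big(\tfrac1{2N}\big)\Big)\ \text{ under (G)}.$$

*Proof* The proof has five steps. Put $\Omega_R=\{p\in\Omega:\phi(p,x_0)\le R\}\neq\emptyset$.

Step 1. *The sequence is well defined, and $\Omega_R\subset C_n$ for all $n$.* A difference $\phi(v,y)-\phi(v,x)$ is continuous and affine in $v$, so each $C_n$ is closed and convex. Let $p\in\Omega_R$ belong to $C_n$. Lemma 2.1 gives $\phi(p,x_n)\le R$. By (1.2), applied with the exponents $K_i(1/n)$ and $K_i(1/n)+1$,
$$\max\{\phi(p,y_{n,i}),\phi(p,z_{n,i})\}\le(1+\tfrac1n)\phi(p,x_n)\le\phi(p,x_n)+R/n.$$
Together with Lemma 2.4(i), this shows that $p\in C_{n+1}$.

Step 2. *The sequence converges.* Put $d_n=\phi(x_{n+1},x_n)$. By Step 1, $\phi(x_n,x_0)\le R$, and hence $\|x_n\|\le R_0$. Lemma 2.1 gives $d_n\le\phi(x_{n+1},x_0)-\phi(x_n,x_0)$. So $\phi(x_n,x_0)$ is nondecreasing, and
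$$\sum_{n\ge1}d_n\le R.\tag{4.2}$$
Every weak cluster point $\tilde x$ of $\{x_n\}$ lies in $C_\infty=\bigcap_nC_n$. By weak lower semicontinuity,
$$\phi(\tilde x,x_0)\le\lim_n\phi(x_n,x_0)\le\phi(v,x_0),\quad\forall v\in C_\infty .$$
Thus $\tilde x=\Pi_{C_\infty}x_0$, $x_n\rightharpoonup\tilde x$ and $\phi(x_n,x_0)\to\phi(\tilde x,x_0)$. It follows that $\|x_n\|\to\|\tilde x\|$, and so $x_n\to\tilde x$.

Step 3. *The limit belongs to $\Omega$.* Since $x_{n+1}\in C_{n+1}$, for $i\in I_n$ we have
$$\phi(x_{n+1},u_n)\le d_n,\qquad\max\{\phi(x_{n+1},y_{n,i}),\phi(x_{n+1},z_{n,i})\}\le d_n+R/n.\tag{4.3}$$
Fix $i$, and let $n$ be so large that $i\le m_n$. Under (P), Lemma 2.2 gives $y_{n,i}\to\tilde x$ and $z_{n,i}\to\tilde x$, so $\rho_i(x_n)\to0$. Under (G), it gives $\rho_{i_n}(x_n)\to0$ in the same way. By (2.5) and the choice of $i_n$,
$$\rho_i(x_n)\le d(x_n,S_ix_n)\le(1+L_i)\,\rho_{i_n}(x_n).\tag{4.4}$$
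In both cases $\rho_i(\tilde x)=0$, that is, $\tilde x\in F(S_i)$.

Lemma 2.2 also gives $u_n\to\tilde x$. By (2.6) and (A2), for $y\in C$,
$$g(y,u_n)\le\frac1{r_n}\langle y-u_n,Ju_n-Jx_n\rangle\to0 .$$
Hence $g(y,\tilde x)\le0$ by (A4). Lemma 2.4(ii) with $v^*=0$ shows that $\tilde x\in MEP(f,\psi,C)$.

Step 4. *The limit is $\Pi_\Omega x_0$.* For $p\in\Omega_R\subset C_\infty$, Lemma 2.1 gives $\phi(p,\tilde x)+\phi(\tilde x,x_0)\le\phi(p,x_0)$. So $\tilde x$ lies in $\Omega_R$ and is the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega_R$, and therefore on $\Omega$. This proves (a).

Step 5. *The estimates.* The index $n$ selected in (b) is at least $N$, so $\hat x_N\to\tilde x$. It satisfies $d_n\le R/N$ by (4.2), and $R/n\le R/N$. By (4.3), each of $x_n$, $u_n$, $y_{n,i}$, $z_{n,i}$ is within $\omega(2R/N)$ of $x_{n+1}$. Hence
$$\max\{\|x_n-u_n\|,\|x_n-y_{n,i}\|,\|x_n-z_{n,i}\|\}\le\eta_N,\quad i\in I_n.\tag{4.5}$$
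With (2.4) and (4.4), this proves (b).

Under (P), step $n$ uses $\sum_{i\le m_n}(K_i(1/n)+1)$ evaluations. Under (G), it uses $m_n$ evaluations to find $i_n$, one of which is $S_{i_n}x_n$, and then $K_{i_n}(1/n)$ more. Summing over $n<2N$ proves (c). □

**Remark 4.2** If $C$ is bounded and $\Omega\ne\emptyset$, as in [1], one may take any positive $R\ge4\sup_{x\in C}\|x\|^2$.

Inequality (1.2) was used only in Step 1. The theorem therefore also holds under the total condition $\phi(p,z)\le\phi(p,x)+\nu_{i,k}\zeta(\phi(p,x))+\mu_{i,k}$ of [6, 7], where $\zeta$ is nondecreasing and the nonnegative numbers $\nu_{i,k},\mu_{i,k}$ tend to $0$. In that case, take for $K_i(\delta)$ the least $K\ge1$ such that $\nu_{i,k}\zeta(R)+\mu_{i,k}\le\delta R$ for all $k\ge K$.

We return to the setting of Section 3. Let $\mathcal N(\varepsilon)$ be the least $N$ with the following property: for every closed convex $C\subset L^q(0,1)$ and every $x_0\in C$ with $\|x_0\|\le1$, some method with $N$ evaluations achieves $\max_i\rho_i(\hat x)\le\varepsilon$ on all admissible families. Define $\mathcal N_L(\varepsilon)$ in the same way for admissible $L$-Lipschitz families and the requirement $\max_id(\hat x,S_i\hat x)\le\varepsilon$.

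**Corollary 4.3** *Let $1<q<\infty$, $s=\max\{2,q\}$ and $L\ge L_0$. There are $c,c'>0$, depending only on $q$ and $L$, such that for all $m$, all nonincreasing sequences $l_{i,k}\to1$ and all $0<\varepsilon\le c$,*
$$c\,\varepsilon^{-s}\sum_{i\le m}K_i(c'\varepsilon^s)\le\mathcal N(\varepsilon)\le c'\varepsilon^{-s}\sum_{i\le m}K_i(c\,\varepsilon^s),$$
$$c\,\varepsilon^{-s}\Big(m+\max_{i\le m}K_i(c'\varepsilon^s)\Big)\le\mathcal N_L(\varepsilon)\le c'\varepsilon^{-s}\Big(m+\max_{i\le m}K_i(c\,\varepsilon^s)\Big).$$
*The upper bounds are attained by (4.1) with rules (P) and (G), respectively.*

*Proof* Take $R=3$. Lemma 2.3 gives $\eta_N\le c_qN^{-1/s}$, with $c_q$ depending only on $q$. The upper bounds follow from Theorem 4.1 with $N$ of order $\varepsilon^{-s}$.

For the first lower bound, apply Proposition 3.5 with $\delta=(145\varepsilon)^s$. For the second, put $\delta=(13\Lambda\varepsilon)^s$ and $K=\max_iK_i(\delta)$. If $N<(m+K)/(3\delta)$, then either $N<K/\delta$ or $N<m/(2\delta)\le m\lfloor1/\delta\rfloor$. Proposition 3.3 or 3.4 then gives a family with residual greater than $\varepsilon$. □

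Substituting $K_i(\delta)=\lceil\delta^{-1/\alpha}\rceil$ gives the following special case.

**Corollary 4.4** *If $l_{i,k}=1+k^{-\alpha}$ with $\alpha>0$, and $L\ge L_0$, then for small $\varepsilon$,*
$$\mathcal N(\varepsilon)\asymp m\,\varepsilon^{-s-s/\alpha},\qquad\mathcal N_L(\varepsilon)\asymp m\,\varepsilon^{-s}+\varepsilon^{-s-s/\alpha},$$
*with constants depending only on $q$, $L$ and $\alpha$.*

**Remark 4.5** Consider one asymptotically nonexpansive mapping with a fixed point in a Hilbert space. If its asymptotic errors are nonincreasing and summable, then $K_1(\delta)=o(1/\delta)$. Theorem 4.1 then needs $o(\varepsilon^{-4})$ evaluations, compared with the $O(\varepsilon^{-4})$ obtained from [12]. For geometrically decreasing errors, it needs $O(\varepsilon^{-2}\log(1/\varepsilon))$. It also applies without summability. We do not claim optimality within this smaller class.

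## 5 Application

We apply Theorem 4.1 to a system of mixed equilibrium problems.

**Theorem 5.1** *Let $E$ and $C$ be as in Theorem 4.1. For $i\ge1$, let $f_i$ satisfy (A1)-(A4), let $\psi_i$ be convex and lower semicontinuous, and let $S_i$ be the corresponding resolvent with $r=1$, restricted to $C$. Let $x_0\in C$ and $R>0$, and suppose that $\Gamma=\bigcap_iMEP(f_i,\psi_i,C)$ contains a point $p$ with $\phi(p,x_0)\le R$. Then (4.1), with $f=\psi=0$, $K_i\equiv1$ and rule (P), converges strongly to $\Pi_\Gamma x_0$.*

*If $E$ is a Hilbert space, then for each $i\le m_N$ there is $z\in C$ with $\|z-\hat x_N\|\le\sqrt{8R/N}$ and*
$$f_i(z,v)+\psi_i(v)-\psi_i(z)\ge-2\sqrt{8R/N}\,\|v-z\|,\quad\forall v\in C.$$

*Proof* By (2.6), $F(S_i)=MEP(f_i,\psi_i,C)$, and Lemma 2.4(i) gives (1.2) with $l_{i,k}=1$. Put $g_i(x,y)=f_i(x,y)+\psi_i(y)-\psi_i(x)$. If $v_n\to v$ and $S_iv_n\to u$, then (2.6), (A2) and (A4) give $g_i(y,u)\le\langle y-u,Ju-Jv\rangle$ for all $y\in C$. By Lemma 2.4(ii), $u=S_iv$. So $S_i$ is closed, and Theorem 4.1 applies.

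In a Hilbert space, $\eta_N=\sqrt{8R/N}$. Take $z=z_{n,i}=S_iy_{n,i}$, where $n$ is the index defining $\hat x_N$, and combine (2.6) with (4.5). □

## 6 Conclusion

Given the asymptotic constants and the bound $R$, scheme (4.1) converges strongly to the projection of $x_0$ onto the common solution set of a monotone mixed equilibrium problem and countably many closed quasi-ϕ-asymptotically nonexpansive multivalued mappings. In uniformly convex spaces it has an explicit residual rate. For finite families in $L^q$, its dependence on the accuracy, the number of mappings and the asymptotic constants is optimal among deterministic methods, in the sense of Corollary 4.3. A Lipschitz bound is not needed for convergence; its effect is to replace $\sum_iK_i$ by $m+\max_iK_i$ in the cost. The lower bounds do not address randomized methods or Lipschitz constants below $L_0$.
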